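\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Per-Instance Privacy Accounting via a Sampling Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An individual privacy filter lets each person take part in adaptively chosen analyses until their own privacy loss reaches a budget. The filter of Feldman and Zrnic measures this loss in the worst case over everyone else's data. They observed that their rule is unsound for the \emph{per-instance} loss, which is measured on the data actually analyzed and can be far smaller: one person can then change who else is removed. We construct a filter for per-instance losses. It runs each analysis on a random subsample, leaves a person's sampling rate exactly unchanged until their expected per-instance losses add up to the budget, and is differentially private on every dataset. It applies to arbitrary private algorithms with short outputs and uses them only as black boxes. For constant $\eps$ and polynomially many possible outputs, both its sampling rate and its budget are optimal up to logarithmic factors. As an application, we answer adaptively chosen nonlinear queries with noise calibrated to their average leave-one-out sensitivity on samples of the given dataset.
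\end{abstract}

\section{Introduction}

How much an analysis reveals about a person depends on who else is in the dataset. A noisy vote reveals almost nothing about a voter unless the vote is close. A statistic about interactions is sensitive to a person only if the people they interact with are present. Per-instance differential privacy \cite{wang} measures the resulting loss by comparing the analyzed dataset with the same dataset minus one point. Small per-instance losses on one dataset do not, however, amount to differential privacy \cite{dmns}.

Feldman and Zrnic \cite{fz} showed how to turn personalized losses into a worst-case guarantee. Their \emph{individual privacy filter} keeps a running total for each point and removes the point when the total would exceed a budget. The loss that they charge may depend on the point's value, but it is maximized over all possible values of the other points. For sums with Gaussian noise this maximization costs nothing. For nonlinear analyses it often removes the entire benefit: every voter is charged as if every vote were tied.

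They also explain why their filter cannot simply be given per-instance losses \cite[Section~4.1]{fz}. Adding a person changes the totals of other people, and hence who is removed. Those removals change later totals in turn. The two executions can drift far apart, and the added person can continue to lose privacy after being removed.

In this work we show that this obstacle can be overcome. We give a filter that restricts a person only after their per-instance losses, averaged over the subsamples on which the analyses are run, exceed the budget. The interaction is differentially private regardless of how many people this happens to.

The remainder of this section states our results and discusses related work. Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:hidden} proves a composition theorem for algorithms with a hidden state, and Section~\ref{sec:filter} uses it to analyze the filter. Section~\ref{sec:queries} applies the filter to nonlinear queries and gradient descent.

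\subsection{Overview of main results}

An analyst adaptively chooses algorithms $\A_1,\dots,\A_k$. In round $t$ the filter includes each point $i$ in a sample $R_t$ independently with a secret probability $\pi_{t,i}\le q$, and releases $\A_t(R_t)$. Let $\rho_t^{(i)}$ be the Kullback--Leibler divergence between the outputs of $\A_t$ on $R_t$ with and without point $i$, averaged over $R_t$. This quantity involves no supremum over datasets, and no record outside the given dataset. Below, $\widetilde O$ and $\widetilde\Omega$ hide powers of $\log(k/(\eps\delta))$.

\begin{theorem}[see Theorem~\ref{thm:filter}]
\label{thm:intro}
Suppose that every $\A_t$ is $1$-differentially private and has at most $W$ possible outputs. There is $q_0=\widetilde\Omega(\eps^2/\log W)$ such that for every $q\le q_0$ there is a filter, with budget $B=\widetilde\Omega(\eps^4/q^2)$, that has the following properties.
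\begin{enumerate}
\item The whole interaction is $(\eps,\delta)$-differentially private.
\item For every point $i$ and round $t$, if $\sum_{s<t}\rho_s^{(i)}\le B$ then $\pi_{t,i}=q$.
\item Whatever the losses are, at most $\widetilde O(kq\log W/\eps^4)$ points ever have a rate other than $q$.
\end{enumerate}
The filter can be simulated to total variation error $\delta$, in time polynomial in $k,W,1/\eps,1/\delta$ and the dataset size $n$, by running the algorithms on subsets of the dataset.
\end{theorem}

Properties 2 and 3 hold with probability one. In particular, as long as nobody exceeds the budget, the analyst sees exactly the outputs of the requested algorithms on independent samples of rate $q$.

To interpret the parameters, let $\eps$ be a constant and $W$ a polynomial. Amplification by subsampling and composition allow \emph{worst-case} losses that sum to about $1/q^2$. Up to logarithmic factors, Theorem~\ref{thm:intro} gives each person the same budget for their \emph{per-instance} losses, and $q$ can be as large as $1/\mathrm{polylog}(k/\delta)$. Proposition~\ref{prop:lower} shows that neither parameter can be improved by more than logarithmic factors. It also shows that subsampling cannot be avoided.

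Property 3 is useful even when nothing is known about the losses. With samples of expected size $m=qn$, standard accounting supports about $(n/m)^2$ algorithms. The filter supports $\widetilde\Omega(n^2/m)$ of them while leaving $99\%$ of the points at their original rate.

The restrictions on $\A_t$ do not limit numerical queries, since a number can be released through many weakly biased bits. We thus extend the result of \cite{fz} on linear queries to arbitrary bounded functions $f_t$ of the dataset (Corollary~\ref{cor:queries}). The noise is calibrated to a budget on
\[
\sum_t \E_R\big(f_t(R\cup\{i\})-f_t(R\setminus\{i\})\big)^2,
\]
and the range of the queries, which bounds their global sensitivity, enters only through logarithms.

\paragraph{The construction.}
Each point has a secret \emph{load}, and its rate starts to decrease when the load exceeds one. Removing a point is nearly the same as giving it a logarithmic initial load. It therefore suffices to hide a perturbation of the load vector that is bounded in $\ell_2$. There are two difficulties.

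First, the charges could amplify the perturbation. We expand the output probabilities of $\A_t$ in the Fourier basis of the sampling distribution, and charge the damped squared coefficient of each set $T$ to all members of $T$. This symmetry makes the main part of the update a gradient step on a convex function, and such a step contracts. A hypercontractive inequality shows that the total charge to a point is controlled by its own per-instance loss.

Second, a perturbation that is small in $\ell_2$ can be spread over many points, so that repeated analyses detect it. It also changes the Fourier coefficients, which interferes with the contraction. Independent noise large enough to hide every such perturbation would make the loads meaningless. We instead add \emph{correlated} noise to the loads, in the directions to which the current output and the current coefficients are sensitive. The diagonal of its covariance is proportional to the charges, so no single load receives much noise. A single matrix thus determines both the charges and the noise that hides them.

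Our constants and logarithmic factors are large, and we make no claim of practicality. We also leave open whether the sampling rate must decrease with the output length $\log W$.

\subsection{Related work}

Privacy filters were introduced by Rogers et al.\ \cite{rogers}. Work following \cite{fz} has studied which privacy measures admit filters and how tight these can be \cite{whitehouse,koskela,regehr}, as well as filters that use realized outputs \cite{taylor}. Individual charging also appears in the sparse vector technique and its extensions \cite{kms,cohenlyu,ghazi,tct}. As in \cite{fz}, the individual charges of \cite{kms,cohenlyu,ghazi} are computed from a person's own record and the transcript, so no cascade can occur.

Per-instance losses have been analyzed for regression \cite{wang} and gradient descent \cite{thudi}, and published privately for objective perturbation \cite{redbergwang}. Smooth sensitivity \cite{nrs} and propose-test-release \cite{dworklei,gptr} obtain differential privacy from data-dependent bounds. They adjust the noise for, or refuse, the dataset as a whole, and they do not maintain a budget for each person.

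The closest precedents that we know for dataset-dependent removal concern two specific structures. Cohen et al.\ \cite{rsc} repeatedly remove a prefix of the sorted data, and randomize its length so that neighboring executions synchronize. Aden-Ali et al.\ \cite{nodestable} bound the degrees of a graph, and randomize the cutoffs to stop cascades along paths. We also randomize the accounting, but assume nothing about how the points interact.

A separate line of work evaluates black-box functions privately, using only subsets of the data \cite{nrs,linder,steinke,brown,afzali}. It concerns the accuracy of a single evaluation. Steinke and Steinke \cite{steinke} show that subsampling is needed there for oracle efficiency. Blanc \cite{blanc} proves that subsampled queries with short outputs generalize under adaptivity. Property~3 above is a counterpart of that result for differential privacy.

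Our proof borrows several ideas. Hiding a shift by contraction and noise underlies amplification by iteration \cite{fmtt}. Moving part of a perturbation into degenerate noise by Gaussian integration by parts, while the remainder contracts, is the method of Hairer and Mattingly \cite{hm}. The induction in Section~\ref{sec:hidden} is modeled on that of Bobkov \cite{bobkov}. Our charges are a version of noisy influences \cite{odonnell}, and Lemma~\ref{lem:hyper} is an elementary relative of global hypercontractivity \cite{kllm}.

\section{Preliminaries}
\label{sec:prelim}

A dataset is a finite sequence $S=(X_1,\dots,X_n)\in\X^*$, and $S^{-i}$ is obtained by deleting $X_i$. We identify $R\subseteq[n]$ with the corresponding subsequence of $S$. Unmarked norms are Euclidean, logarithms are natural, and $C$ denotes a sufficiently large absolute constant.

\begin{definition}[\cite{dmns,odo}]
An algorithm $\A$ is $(\eps,\delta)$-differentially private (DP) if $\Pr[\A(S_1)\in E]\le e^\eps\Pr[\A(S_2)\in E]+\delta$ for every event $E$, whenever one of $S_1,S_2$ is obtained from the other by deleting a point.
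\end{definition}

An interaction is DP if its transcript $(a_1,\dots,a_k)$ is DP for every analyst. By conditioning on the analyst's coins, we may assume that $\A_t$ is determined by $a_1,\dots,a_{t-1}$. We leave this dependence implicit.

We write $R\sim\pi$ if $R$ contains each $j$ independently with probability $\pi_j$. For a function $f$ on subsets of $[n]$, let $\nabla_jf(R)=f(R\cup\{j\})-f(R\setminus\{j\})$. For a vector $x$ and a set $T$, let $x^T=\prod_{j\in T}x_j$. Given $\gamma\in[0,1]^n$, a \emph{$\gamma$-correlated pair} $(R,R')$ is obtained by drawing $R\sim\pi$ and then, independently for each $j$, keeping the membership of $j$ with probability $\gamma_j$ and otherwise resampling it. This pair is exchangeable. We set $U_\gamma f(R)=\E[f(R')\mid R]$.

We use two standard identities of biased Fourier analysis \cite[Chapter~8]{odonnell}. The function $F(\pi)=\E_{R\sim\pi}f(R)$ is multilinear. If $\partial_TF$ denotes its mixed derivative in the coordinates of $T$, then for $\pi\in(0,1)^n$,
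\begin{equation}
\label{eq:fourier}
\widehat f(T)=\partial_TF(\pi)\prod_{j\in T}\sqrt{\pi_j(1-\pi_j)},
\qquad
\E[f\cdot U_\gamma g]=\sum_{T\subseteq[n]}\gamma^T\widehat f(T)\widehat g(T).
\end{equation}

\subsection{Per-instance privacy losses}

Let $D_\alpha^\leftrightarrow$ be the larger of the two directions of the R\'enyi divergence of order $\alpha$. The per-instance loss of $\A$ at $(S,X_i)$ is $D_\alpha^\leftrightarrow(\A(S)\|\A(S^{-i}))$ \cite[Definition~2.6]{fz}. The \emph{individual} loss charged in \cite{fz} is its supremum over datasets containing $X_i$. We use the per-instance loss on the sample that is analyzed.

\begin{definition}
\label{def:loss}
The expected per-instance loss of point $i$ under algorithm $\A$ and rates $\pi$ is
\[
\rho^{(i)}=\E_{R\sim\pi}\,D_1^\leftrightarrow\big(\A(R\cup\{i\})\,\big\|\,\A(R\setminus\{i\})\big).
\]
\end{definition}

The divergence $D_1$ is the KL divergence. It is the smallest among the orders $\alpha\ge1$, so our guarantees hold a fortiori if losses are measured at a higher order.

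\begin{example}[Noisy vote]
Let $X_j\in\{-1,1\}$, and let $\A(R)$ output $1$ with probability $1/(1+e^{-z})$, where $z=\sum_{j\in R}X_j$. This algorithm is $1$-DP. Every point has individual loss $\Omega(1)$, because the other votes could be tied. Its per-instance loss on a sample with margin $z$ is $O(e^{-|z|})$.
\end{example}

\section{Fully adaptive composition with a hidden state}
\label{sec:hidden}

The composition theorem of \cite{fz} compares two executions one round at a time, given the past reports. Our two executions will also differ in a secret state, and we need to show that this difference is used up as it leaks.

Let $\chi(z)=z$ for $z\ge0$ and $\chi(z)=e^z-1$ for $z<0$, applied coordinatewise to vectors. This map is $C^1$ and $1$-Lipschitz, and it keeps the state in $\Omega=(-1,\infty)^n$. A \emph{hidden-state process} runs for $k$ rounds. In a round with state $\ell\in\Omega$, it releases $y$ from a finite set $\Y$ with probability $P_y(\ell)>0$. It then draws an independent standard Gaussian vector $\xi$ and moves to the state
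\begin{equation}
\label{eq:process}
\chi\big(\ell+v(\ell)+V(\ell)\xi\big).
\end{equation}
The distribution $P$, the vector $v$ and the matrix $V$ are $C^1$ functions of $\ell$, and may depend arbitrarily on the reports of earlier rounds. For $\theta\in\R^n$, we write $\partial_\theta$ for the derivative with respect to $\ell$ in direction $\theta$.

\begin{theorem}
\label{thm:hidden}
Fix $L\ge2$ and $0<c\le1/2$. Suppose that for every history, every $\ell\in\Omega$ and every $\theta\in\R^n$, the score $J(y)=\partial_\theta\log P_y(\ell)$ satisfies
\begin{equation}
\label{eq:score}
|J(y)|\le\frac{c\|\theta\|}{2L}\quad\text{for all }y,
\end{equation}
and there is a vector $g$ such that
\begin{equation}
\label{eq:energy}
\|\theta+\partial_\theta v-Vg\|^2+L\|\partial_\theta V\|_F^2+\frac{L}{c^2}\Big(\|g\|^2+3\,\E_{y\sim P}J(y)^2\Big)\le\Big(1+\frac1k\Big)\|\theta\|^2.
\end{equation}
Then for every set $E$ of transcripts, $\Pr[(a_1,\dots,a_k)\in E]^{1/L}$ is a $(2c/L)$-Lipschitz function of the initial state.
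\end{theorem}

In \eqref{eq:energy}, $\theta$ is a perturbation of the state, and $Vg$ is the part of it that we hide in the noise. The condition says that the perturbation shrinks enough to pay both for the report and for this hiding. The proof uses two moment bounds.

\begin{lemma}
\label{lem:moments}
Let $x$ be a fixed vector, $Z$ a centered random vector, and $L\ge2$. Then
\[
\big(\E\|x+Z\|^L\big)^{2/L}\le\|x\|^2+K\,\E\|Z\|^2,
\]
with $K=L$ if $Z$ is Gaussian, and with $K=3L$ if $\|Z\|\le\|x\|/L$ almost surely.
\end{lemma}

\begin{proof}
The Hessian of $\|\cdot\|^L$ is at most $L(L-1)\|\cdot\|^{L-2}I$. In the Gaussian case let $\phi(s)=\E\|x+\sqrt sZ\|^L$. Gaussian integration by parts and Jensen's inequality give $\phi'\le\frac{L(L-1)}2\E\|Z\|^2\,\phi^{1-2/L}$. Hence $(\phi^{2/L})'\le L\,\E\|Z\|^2$, and we integrate over $[0,1]$.

In the bounded case we may assume $x\ne0$. Taylor's theorem and $(1+1/L)^{L-2}\le3$ give
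\[
\E\|x+Z\|^L\le\|x\|^L\Big(1+\frac{3L^2\,\E\|Z\|^2}{2\|x\|^2}\Big).
\]
The claim follows from $(1+u)^{2/L}\le1+2u/L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hidden}]
Let $u_t(\ell)$ be the probability of $E$ when the process continues from a given history of $t$ reports and the state $\ell$. Let $K_t=(1+1/k)^{(k-t)/2}\le2$. We prove by backward induction that $u_t$ is $C^1$ and that, for all histories, $z\in\R$ and $\theta\in\R^n$,
\begin{equation}
\label{eq:invariant}
|z\,u_t+\partial_\theta u_t|\le K_t\,u_t^{1-1/L}\sqrt{z^2+c^2\|\theta\|^2}.
\end{equation}
This holds for $t=k$, because $u_k\in\{0,1\}$ does not depend on $\ell$.

Assume \eqref{eq:invariant} at time $t$, and fix a history of length $t-1$. Let $\tilde u_y=u_t\circ\chi$ for the history extended by $y$. Since $\chi$ is $1$-Lipschitz, $\tilde u_y$ also satisfies \eqref{eq:invariant}. Taking $z=0$ shows that its gradient is bounded, so we may differentiate $u_{t-1}(\ell)=\sum_yP_y\,\E_\xi\,\tilde u_y(\ell+v+V\xi)$ under the expectation:
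\[
\partial_\theta u_{t-1}=\E\big[J(y)\tilde u_y+\ip{\nabla\tilde u_y}{\theta+\partial_\theta v+(\partial_\theta V)\xi}\big].
\]
Gaussian integration by parts gives $\E[\ip g\xi\tilde u_y-\ip{\nabla\tilde u_y}{Vg}]=0$. Adding these identities, we obtain
\[
z\,u_{t-1}+\partial_\theta u_{t-1}=\E\big[z'\tilde u_y+\ip{\nabla\tilde u_y}{\theta'}\big],
\]
where $z'=z+J(y)+\ip g\xi$ and $\theta'=\theta+\partial_\theta v-Vg+(\partial_\theta V)\xi$. By the induction hypothesis and H\"older's inequality, the absolute value of the right-hand side is at most
\[
K_t\,u_{t-1}^{1-1/L}\big(\E\|(z',c\theta')\|^L\big)^{1/L}.
\]
Define $s\ge0$ by $s^2=(1+1/k)c^2\|\theta\|^2-3L\,\E J^2$. Given $y$, the vector $(z',c\theta')$ is Gaussian. Lemma~\ref{lem:moments} and \eqref{eq:energy} therefore give
\[
\big(\E_\xi\|(z',c\theta')\|^L\big)^{2/L}\le(z+J(y))^2+s^2.
\]
The score is centered, and \eqref{eq:score} implies $s\ge c\|\theta\|/2\ge L|J(y)|$. The bounded case of Lemma~\ref{lem:moments}, with $x=(z,s)$ and $Z=(J,0)$, now yields
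\[
\big(\E\|(z',c\theta')\|^L\big)^{2/L}\le z^2+s^2+3L\,\E J^2\le(1+1/k)(z^2+c^2\|\theta\|^2).
\]
This proves \eqref{eq:invariant} at time $t-1$.

Setting $z=0$ gives $\|\nabla u_0\|\le2c\,u_0^{1-1/L}$. Thus $(u_0+\tau)^{1/L}$ is $(2c/L)$-Lipschitz on the convex set $\Omega$ for every $\tau>0$, and we let $\tau\to0$.
\end{proof}

The same argument shows that errors in running the process are not amplified.

\begin{corollary}
\label{cor:perturb}
Assume the hypotheses of Theorem~\ref{thm:hidden}. Consider a second process on $\Omega$, with the same initial state, whose report and next state are independent given its state and history. Suppose that from every state and history it can reach, its report is within total variation distance $\Delta_1$ of $P(\ell)$, and its next state can be coupled with \eqref{eq:process} at expected distance at most $\Delta_2$. Then the two transcripts are within total variation distance $k(\Delta_1+\Delta_2)$.
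\end{corollary}

\begin{proof}
Let $u_t'$ be the analogue of $u_t$ for the second process. By \eqref{eq:invariant}, each $u_t$ is $1$-Lipschitz, and it takes values in $[0,1]$. Hence $\sup|u'_{t-1}-u_{t-1}|\le\sup|u'_t-u_t|+\Delta_1+\Delta_2$, where the suprema range over the states and histories reachable by the second process. Sum over $t$.
\end{proof}

\section{Per-instance privacy filter}
\label{sec:filter}

\begin{definition}
\label{def:filter}
A \emph{sampling filter} maintains secret rates $\pi_t\in[0,q]^n$. In round $t$ it draws a fresh sample $R_t\sim\pi_t$ and releases $a_t=\A_t(R_t)$. Let $\rho_t^{(i)}$ be the loss of Definition~\ref{def:loss} under $\A_t$ and $\pi_t$. We call the filter a \emph{$(q,B)$-per-instance filter} if, almost surely,
\[
\sum_{s<t}\rho_s^{(i)}\le B\quad\Longrightarrow\quad\pi_{t,i}=q\qquad\text{for all }i\text{ and }t.
\]
\end{definition}

Fix $\eps\in(0,1]$, $\delta\in(0,1/2]$, a number of rounds $k$, and an output set $\Y$ of size $W\ge2$. For a sufficiently large absolute constant $C_0$, let
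\[
\iota=\frac{\delta}{100k},\qquad b=\Big\lceil\log\frac W\iota\Big\rceil,\qquad L=\Big\lceil C_0\log\frac{k}{\eps\delta}\Big\rceil.
\]
We call an algorithm \emph{admissible} if it has outputs in $\Y$ and is $(1,\iota/W)$-DP. The filter uses the parameters
\begin{equation}
\label{eq:params}
c=\frac{\eps}{6L},\qquad M=\frac{4L}{c^2},\qquad\nu=\frac1{c\sqrt L},\qquad\eta=\frac{c}{10L^{3/2}}.
\end{equation}
Its sampling rate $q$ and budget $B$ satisfy
\begin{equation}
\label{eq:qB}
0<q\le\frac{\eta^2}{360e^{12}b}=\Theta\Big(\frac{\eps^2}{bL^5}\Big),
\qquad
B=\frac{\eta^2}{164e^{12}Mq^2}=\Theta\Big(\frac{\eps^4}{L^8q^2}\Big).
\end{equation}
None of these quantities depends on the dataset or its size. Since $M\eta^2=1/(25L^2)$, we have $B\ge64L$.

\paragraph{Loads, weights and rates.}
Let $\beta(z)=0$ for $z\le1$, $\beta(1+x)=3x^2-2x^3$ for $x\in[0,1]$, and $\beta(z)=1$ for $z\ge2$. Then $\beta$ is $C^1$ and $0\le\beta'\le3/2$. A point with load $z$ has \emph{weight} $w(z)$ and \emph{rate} $\pi(z)$, defined by
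\begin{equation}
\label{eq:ode}
w'=-(2-\beta)w,\qquad\pi(z)=\eta\int_z^\infty\beta(x)w(x)\,dx,
\end{equation}
with $w>0$ normalized so that $\pi(1)=q$. Thus $\pi(z)=q$ for all $z\le1$. For $z\ge2$ we have $\pi(z)=\eta w(z)\le qe^{2-z}$. For $-1<z\le2$ we have $\pi(z)\ge\eta w(2)\ge e^{-6}\eta w(z)$.

Given loads $\ell\in\Omega$, write $\beta_j,\beta_j',w_j,\pi_j$ for the values of these functions at $\ell_j$. The preceding bounds show that
\begin{equation}
\label{eq:gamma}
w_j\le\frac{e^6\pi_j}{\eta},
\qquad
\gamma_j:=\frac{w_j^2}{\pi_j(1-\pi_j)}\le\bar\gamma\,\frac{\pi_j}{q},
\qquad\text{where }\bar\gamma:=\frac{2e^{12}q}{\eta^2}\le\frac1{180b}.
\end{equation}

\paragraph{The charge matrix.}
For an admissible algorithm $\A$, let
\[
p_y(R)=(1-\iota)\Pr[\A(R)=y]+\iota/W,\qquad P_y=\E_{R\sim\pi}\,p_y(R).
\]
Then $p_y(R)\in[e^{-b},1]$. If $R_1$ and $R_2$ differ in one point, admissibility gives
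\[
p_y(R_1)\le e(1-\iota)\Pr[\A(R_2)=y]+2\iota/W\le e\,p_y(R_2).
\]
With $(R,R')$ a $\gamma$-correlated pair, define the $n\times n$ matrix
\begin{equation}
\label{eq:Gamma}
\Gamma_{ij}=w_iw_j\sum_{y\in\Y}\frac{\E\big[\nabla_ip_y(R)\,\nabla_jp_y(R')\big]}{P_y}.
\end{equation}
We will see shortly that $\Gamma$ is positive semidefinite.

\begin{algorithm}[H]
\caption{Adaptive composition with per-instance filtering}
\label{alg:filter}
\begin{algorithmic}
\STATE Initialize $\ell_j=0$ for all $j\in[n]$
\FOR{$t=1,\dots,k$}
\STATE Receive an admissible algorithm $\A_t$
\STATE Draw $R_t\sim(\pi(\ell_j))_{j\in[n]}$ and release $a_t=\A_t(R_t)$
\STATE Compute $\Gamma$ from $\A_t$ and $\ell$ by \eqref{eq:Gamma}, and independently draw $Z\sim N(0,\Gamma)$
\STATE For all $j\in[n]$, set $\ell_j\leftarrow\chi\big(\ell_j+M(2-\beta_j)\Gamma_{jj}+\nu\beta_jZ_j\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

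\begin{theorem}
\label{thm:filter}
Let $q$ and $B$ satisfy \eqref{eq:qB}. For every adaptive sequence of $k$ admissible algorithms:
\begin{enumerate}
\item Algorithm~\ref{alg:filter} is $(\eps,\delta)$-DP.
\item It is a $(q,B)$-per-instance filter.
\item At most $2kb/(qB)=O(kbqL^8/\eps^4)$ points ever have a rate other than $q$.
\item It has an $(\eps,\delta)$-DP implementation whose transcript is within total variation distance $\delta$ of the exact one. The implementation uses $\mathrm{poly}(n,k,W,1/\eps,1/\delta)$ operations on real numbers and runs of the algorithms $\A_t$ on subsets of $S$.
\end{enumerate}
\end{theorem}

We prove parts 2 and 3 in Section~\ref{sec:charges}. Section~\ref{sec:contraction} verifies the hypotheses of Theorem~\ref{thm:hidden}, and Section~\ref{sec:privacy} deduces parts 1 and 4.

\subsection{Bounding the charges}
\label{sec:charges}

Fix a round and loads $\ell\in\Omega$. For nonempty $T\subseteq[n]$, define $\Psi_T\in\R^\Y$ by
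\[
\Psi_{T,y}=\frac{w^T\,\partial_TP_y}{\sqrt{P_y}}=\frac{\sqrt{\gamma^T}\;\widehat{p_y}(T)}{\sqrt{P_y}},
\]
where $\partial_T$ is taken with respect to the rates. For each point $j$, let $\Psi^{(j)}$ be the vector indexed by all pairs $(T,y)$, including $T=\emptyset$, with entries
\[
\Psi^{(j)}_{T,y}=\Psi_{T\cup\{j\},y}\ \text{ if }j\notin T,\qquad\Psi^{(j)}_{T,y}=0\ \text{ if }j\in T.
\]
Equivalently, $\Psi^{(j)}_{T,y}=w_j\sqrt{\gamma^T}\,\widehat{\nabla_jp_y}(T)/\sqrt{P_y}$. By \eqref{eq:fourier}, $\Gamma_{ij}=\ip{\Psi^{(i)}}{\Psi^{(j)}}$, so $\Gamma$ is a Gram matrix. We write
\[
h_j=\Gamma_{jj}=\sum_{T\ni j}\|\Psi_T\|^2.
\]

To bound these quantities we need hypercontractivity with constants that do not depend on the rates. This fails for general functions, but it holds for the output probabilities of a private algorithm.

\begin{lemma}
\label{lem:hyper}
Let $f$ take values in $[e^{-b},1]$, where $b\ge1$, and change by a factor of at most $e$ when one point is added or removed. Let $\psi$ take values in $[0,1]$, and let $\lambda\in[0,\frac1{6b}]^n$. Then, under any product distribution,
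\[
\E[\psi\cdot U_\lambda f]\le e^2\max\{\E\psi,e^{-b}\}\,\E f.
\]
\end{lemma}

\begin{proof}
Write $\|f\|_r=(\E f^r)^{1/r}$. We first show that every positive $f$ with the stated ratio bound satisfies
\begin{equation}
\label{eq:hyper}
\|U_\lambda f\|_{b+1}\le\|f\|_{1+1/b}.
\end{equation}
For $n=1$, normalize $\E f=1$. Then $1/e\le f\le e$, and the variance $s$ of $f$ is at most $3$. We have $U_\lambda f=1+\lambda(f-1)\le1+\frac1{3b}$, so Taylor's theorem gives
\[
\E(U_\lambda f)^{b+1}\le1+\tfrac{b(b+1)}2e^{1/3}\lambda^2s,
\qquad\text{and hence}\qquad
\|U_\lambda f\|_{b+1}\le1+\frac{s}{50b}.
\]
The second derivative of $x^{1+1/b}$ on $(0,e]$ is at least $1/(eb)$. Therefore
\[
\|f\|_{1+1/b}\ge\Big(1+\frac s{2eb}\Big)^{1/2}\ge1+\frac s{5eb},
\]
which proves the case $n=1$.

For $n>1$, let $f_1$ be the result of applying the noise operator in the first $n-1$ coordinates. Averaging preserves the ratio bound, so the case $n=1$ applies to $f_1$ in the last coordinate. Minkowski's integral inequality and induction then give
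\[
\|U_\lambda f\|_{b+1}
\le\Big\|\,\|f_1\|_{1+1/b;\,n}\Big\|_{b+1;\,<n}
\le\Big\|\,\|f_1\|_{b+1;\,<n}\Big\|_{1+1/b;\,n}
\le\|f\|_{1+1/b},
\]
where the second subscript lists the coordinates integrated. This proves \eqref{eq:hyper}.

Any $[0,1]$-valued function $\psi$ satisfies $\|\psi\|_{1+1/b}\le(\E\psi)^{b/(b+1)}\le e\max\{\E\psi,e^{-b}\}$. In particular, $\|f\|_{1+1/b}\le e\,\E f$. The lemma follows from H\"older's inequality and \eqref{eq:hyper}.
\end{proof}

\begin{lemma}
\label{lem:charges}
Let $\omega=180b\bar\gamma\le1$. For every $y\in\Y$ and $j\in[n]$,
\begin{align}
\sum_{T\ne\emptyset}4^{|T|}\Psi_{T,y}^2&\le\omega P_y,\label{eq:levels}\\
\sum_{T\ni j}4^{|T|}\|\Psi_T\|^2&\le\pi_j/q,\label{eq:local}\\
Mh_j&\le\frac{\min\{\rho^{(j)},1\}+\iota}{4B}\le\frac1{128L}.\label{eq:charge}
\end{align}
In particular, $\sum_jh_j=\sum_T|T|\,\|\Psi_T\|^2\le\omega/4$.
\end{lemma}

\begin{proof}
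Lemma~\ref{lem:hyper} with $\psi=f=p_y$, together with \eqref{eq:fourier}, gives $\sum_T(6b)^{-|T|}\widehat{p_y}(T)^2\le e^2P_y^2$. Since $24b\bar\gamma\le1$, it follows that
\[
\sum_{T\neq\emptyset}(4\bar\gamma)^{|T|}\,\widehat{p_y}(T)^2\le24b\bar\gamma\,e^2P_y^2\le\omega P_y^2.
\]
By \eqref{eq:gamma}, $\gamma^T\le\bar\gamma^{|T|}$, with an extra factor $\pi_j/q$ if $j\in T$. This proves \eqref{eq:levels} and, after summing over $y$, \eqref{eq:local}.

For \eqref{eq:charge}, let $\psi_y=(\nabla_jp_y)^2/(2p_y)$. This function takes values in $[0,1]$, because $|\nabla_jp_y|\le\min\{1,(e-1)p_y\}$. By the AM--GM inequality,
\[
\nabla_jp_y(R)\,\nabla_jp_y(R')\le\psi_y(R)p_y(R')+\psi_y(R')p_y(R).
\]
Exchangeability and Lemma~\ref{lem:hyper} therefore give
\[
h_j\le2w_j^2\sum_y\frac{\E[\psi_y\,U_\gamma p_y]}{P_y}\le2e^2w_j^2\Big(\E\sum_y\psi_y+\iota\Big).
\]
For each $R$, the sum $2\sum_y\psi_y(R)$ is the $\chi^2$-divergence, in one of the two directions, between the distributions $p(R\cup\{j\})$ and $p(R\setminus\{j\})$. Their likelihood ratio is at most $e$, and $x\log x-x+1\ge(x-1)^2/(2e)$ on $(0,e]$. Thus $\sum_y\psi_y(R)$ is at most $e$ times their KL divergence. That divergence is at most $1$, and by post-processing it is at most the corresponding divergence for $\A$. Hence
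\[
h_j\le41w_j^2\big(\min\{\rho^{(j)},1\}+\iota\big).
\]
Now use $w_j\le e^6q/\eta$, the definition of $B$, and $B\ge64L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:filter}, parts 2 and 3]
Up to and including the first update that takes $\ell_j$ above $1$, we have $\beta_j=0$. During this time $\ell_j$ receives no noise and equals the sum of the nonnegative increments $2Mh_j$. If $\sum_{s<t}\rho_s^{(j)}\le B$, then by \eqref{eq:charge} the increments before round $t$ sum to at most $(B+k\iota)/(2B)\le1$. So the load has not exceeded $1$, and $\pi_{t,j}=q$.

By the same reasoning, a point whose rate ever differs from $q$ has increments $2Mh_j$ that sum to more than $1$. In each round, these increments total at most $M\omega/2\le2b/(qB)$ over all points. This proves part 3.
\end{proof}

\subsection{Controlling the cascade}
\label{sec:contraction}

Define the \emph{ideal process} to be Algorithm~\ref{alg:filter} with each report drawn from $(P_y)_{y\in\Y}$. It is a hidden-state process in which
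\[
v_j=M(2-\beta_j)h_j,\qquad\text{and row $j$ of $V$ is }\nu\beta_j\Psi^{(j)}.
\]

\begin{lemma}
\label{lem:contraction}
The ideal process satisfies \eqref{eq:score} and \eqref{eq:energy}.
\end{lemma}

\begin{proof}
Fix $\theta\in\R^n$. A change in the loads acts on $\Psi$ through the weights and through the rates. These two effects are described by
\[
m_T=\Big(\sum_{j\in T}(2-\beta_j)\theta_j\Big)\Psi_T
\qquad\text{and}\qquad
\zeta=\sum_j\beta_j\theta_j\Psi^{(j)}.
\]
The noise was chosen so that $V^\top\theta=\nu\zeta$. The charges will pay for terms involving $m$, and the noise for terms involving $\zeta$.

\emph{The score.} Since $\pi'=-\eta\beta w$, we have $\partial_\theta P_y=-\eta\sqrt{P_y}\,\zeta_{\emptyset,y}$. By Cauchy--Schwarz and \eqref{eq:levels}, $\zeta_{\emptyset,y}^2\le\|\theta\|^2P_y/4$. Thus
\begin{equation}
\label{eq:J}
|J(y)|\le\eta\|\theta\|/2,\qquad\E J^2=\eta^2\|\zeta_\emptyset\|^2\le\eta^2\|\zeta\|^2.
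\end{equation}
As $\eta\le c/L$, this proves \eqref{eq:score}.

\emph{The derivative of $\Psi$.} We differentiate the three factors of $\Psi_{T,y}$, using \eqref{eq:ode} and the multilinearity of $P_y$ in the rates. For $T\neq\emptyset$ this gives
\begin{equation}
\label{eq:dPsi}
\partial_\theta\Psi_{T,y}=-m_{T,y}+r_{T,y},
\qquad
r_{T,y}=-\eta\,\zeta_{T,y}+\frac\eta2\cdot\frac{\zeta_{\emptyset,y}}{\sqrt{P_y}}\,\Psi_{T,y}.
\end{equation}
By \eqref{eq:levels}, $\|r\|\le\eta\|\zeta\|+\frac\eta4\|\zeta_\emptyset\|$, so $\|r\|^2\le2\eta^2\|\zeta\|^2$. Define
\[
D=\sum_j\beta_j'\theta_j^2h_j,
\qquad
Q=D+\|m\|^2+2\eta^2\|\zeta\|^2,
\qquad
G=\sum_j\|\partial_\theta\Psi^{(j)}\|^2=\sum_T|T|\,\|\partial_\theta\Psi_T\|^2.
\]
Sets of size at most $L$ contribute at most $2L(\|m\|^2+\|r\|^2)\le2L(Q-D)$ to $G$. On the sets of a given size $d\ge1$, Cauchy--Schwarz and \eqref{eq:levels} bound the squared norms of $m$ and of the two terms of $r$ by
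\[
4d\,4^{-d}\|\theta\|^2,\qquad(d+1)4^{-d-1}\|\theta\|^2,\qquad4^{-d-2}\|\theta\|^2,
\]
respectively. Hence sets of size greater than $L$ contribute at most $\sum_{d>L}14d^24^{-d}\|\theta\|^2\le e^{-L}\|\theta\|^2$, since $L$ is large. We conclude that
\begin{equation}
\label{eq:H}
H:=3D+2G\le4LQ+2e^{-L}\|\theta\|^2.
\end{equation}

\emph{The charges.} We have
\[
\partial_\theta v_j=-M\beta_j'\theta_jh_j+2M(2-\beta_j)\sum_{T\ni j}\ip{\Psi_T}{\partial_\theta\Psi_T}.
\]
Multiply by $\theta_j$ and sum over $j$. Because every member of $T$ is charged for $\Psi_T$, the second terms combine into $2M\ip m{\partial_\theta\Psi}$. By \eqref{eq:dPsi} and $2\ip mr\le\|m\|^2+\|r\|^2$,
\begin{equation}
\label{eq:drift}
\ip\theta{\partial_\theta v}=-MD-2M\|m\|^2+2M\ip mr\le-MQ+4M\eta^2\|\zeta\|^2.
\end{equation}
Moreover, $(\beta_j')^2\le\frac32\beta_j'$, Cauchy--Schwarz and \eqref{eq:charge} give
\begin{equation}
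\label{eq:drift2}
\|\partial_\theta v\|^2\le M^2\big(\max_jh_j\big)(3D+32G)\le\frac{MH}{8L}.
\end{equation}

\emph{The noise.} Row $j$ of $\partial_\theta V$ is $\nu(\beta_j'\theta_j\Psi^{(j)}+\beta_j\partial_\theta\Psi^{(j)})$. Since $M=4L^2\nu^2$,
\begin{equation}
\label{eq:noise}
L\|\partial_\theta V\|_F^2\le L\nu^2H=\frac{MH}{4L}.
\end{equation}
Choose $g=\zeta/(\nu L^2)$. Using $V^\top\theta=\nu\zeta$, $\|V\|_F^2\le\nu^2\sum_jh_j\le\nu^2/4$ and $c^2\nu^2=1/L$, we get
\begin{equation}
\label{eq:control}
\ip\theta{Vg}=\frac{\|\zeta\|^2}{L^2},
\qquad
\|Vg\|^2\le\frac{\|\zeta\|^2}{4L^4},
\qquad
\frac L{c^2}\|g\|^2=\frac{\|\zeta\|^2}{L^2}.
\end{equation}

\emph{Summing up.} The left-hand side of \eqref{eq:energy}, minus $\|\theta\|^2$, is at most
\[
2\ip\theta{\partial_\theta v}+2\|\partial_\theta v\|^2+L\|\partial_\theta V\|_F^2-2\ip\theta{Vg}+2\|Vg\|^2+\frac L{c^2}\|g\|^2+\frac{3L}{c^2}\E J^2.
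\]
Substitute \eqref{eq:J} and \eqref{eq:drift}--\eqref{eq:control}, and recall that $M\eta^2=1/(25L^2)$ and $L\eta^2/c^2=1/(100L^2)$. The expression is then at most
\[
-2MQ+\frac{MH}{2L}+\frac{\|\zeta\|^2}{L^2}\Big(\frac8{25}-2+\frac1{2L^2}+1+\frac3{100}\Big).
\]
The quantity in parentheses is negative. By \eqref{eq:H}, the first two terms sum to at most $Me^{-L}\|\theta\|^2$. Since $M=144L^3/\eps^2$, this is at most $\|\theta\|^2/k$ when $C_0$ is large enough.
\end{proof}

\subsection{Privacy and implementation}
\label{sec:privacy}

\begin{proof}[Proof of Theorem~\ref{thm:filter}, parts 1 and 4]
We prove privacy for every \emph{accurate implementation} of Algorithm~\ref{alg:filter}. By this we mean one that draws each report as specified, and uses independent randomness to produce new loads that can be coupled with the specified update at expected distance at most $\iota$. Algorithm~\ref{alg:filter} itself is accurate.

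Fix $S$, a point $i$, an analyst and an event $E$. Let $u(z)$ be the probability of $E$ under the ideal process on $S$, started with load $z$ on point $i$ and zero on all other points.

\emph{Point $i$ is present.} The true distribution of a report is within total variation distance $\iota$ of $P$. By Lemma~\ref{lem:contraction} and Corollary~\ref{cor:perturb},
\begin{equation}
\label{eq:present}
|\Pr\nolimits_S[E]-u(0)|\le2k\iota.
\end{equation}

\emph{Point $i$ is absent.} View the execution on $S^{-i}$ as a process on $\Omega$ whose $i$-th coordinate always equals $L$. At such a state, its report is within total variation distance $\iota+\pi(L)\le2\iota$ of the ideal report on $S$.

To compare the updates, let $\widetilde\Psi$ denote the vector $\Psi$ for $S^{-i}$, extended by zero on sets containing $i$. It is the limit of $\Psi$ as $\ell_i\to\infty$ with the other loads fixed. Take $\theta$ to be the $i$-th coordinate vector in \eqref{eq:dPsi}. For $\ell_i\ge2$, the triangle inequality, \eqref{eq:levels} and \eqref{eq:local} give
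\[
\sqrt G\le4\Big(\sum_{T\ni i}|T|\,\|\Psi_T\|^2\Big)^{1/2}\le2\sqrt{\pi_i/q}\le2e^{1-\ell_i/2}.
\]
Integrating over $\ell_i\in[L,\infty)$ shows that, at $\ell_i=L$,
\[
\Big(\sum_j\|\Psi^{(j)}-\widetilde\Psi^{(j)}\|^2\Big)^{1/2}\le11e^{-L/2}.
\]
Both $\sum_j\|\Psi^{(j)}\|^2$ and $\sum_j\|\widetilde\Psi^{(j)}\|^2$ are at most $1/4$. By Cauchy--Schwarz, the two vectors $v$ therefore differ by at most $22Me^{-L/2}$. With a common $\xi$, the two noise terms differ by at most $11\nu e^{-L/2}$ in expected norm. For large $C_0$ these bounds sum to at most $\iota$, and the implementation error adds at most another $\iota$. Corollary~\ref{cor:perturb} gives
\begin{equation}
\label{eq:absent}
|\Pr\nolimits_{S^{-i}}[E]-u(L)|\le4k\iota.
\end{equation}

\emph{Comparing the two.} By Theorem~\ref{thm:hidden}, $|u(0)^{1/L}-u(L)^{1/L}|\le2c=\eps/(3L)$. Let $\bar u=\max\{u(L),e^{-L}\}$, so that $\bar u^{1/L}\ge1/e$. Then
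\[
u(0)\le\bar u\Big(1+\frac{e\eps}{3L}\Big)^L\le e^\eps u(L)+e^{1-L}.
\]
The same holds with $u(0)$ and $u(L)$ exchanged. Together with \eqref{eq:present} and \eqref{eq:absent}, this proves both privacy inequalities with additive term $4(1+e)k\iota+e^{1-L}\le\delta$.

\emph{Running time.} It remains to give an efficient accurate implementation. Each numerator in \eqref{eq:Gamma} is the mean of a $[-1,1]$-valued variable, which we can sample by drawing $(R,R')$ and making four independent runs of $\A_t$. Each $P_y$ is the mean of an indicator that takes one run. Estimate each of these means from $N$ samples, and truncate the estimates of $P_y$ from below at $e^{-b}$. Since $w_j\le1$, every entry of $\Gamma$ is then estimated with expected error at most $2We^{2b}/\sqrt N$.

Let $\Gamma'$ be the projection of the estimate onto the positive semidefinite cone. The projection does not increase the Frobenius error. The Powers--St{\o}rmer inequality \cite{ps} states that $\|\sqrt{\Gamma'}-\sqrt\Gamma\|_F^2$ is at most the trace norm of $\Gamma'-\Gamma$, and hence at most $\sqrt n\,\|\Gamma'-\Gamma\|_F$. Couple the two noise vectors as $\sqrt{\Gamma'}\xi$ and $\sqrt\Gamma\xi$. Since $e^b\le eW/\iota$, a polynomial $N$ makes the expected error of the update at most $\iota$. Finally, \eqref{eq:present} holds both for this implementation and for the exact algorithm, so their transcripts are within total variation distance $4k\iota\le\delta$.
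\end{proof}

\begin{remark}
For small $\eps$, one can first draw a single secret subsample of rate $\eps/2$ and run the $(1,\delta)$-DP filter on it. Sampling at rate $r$ turns $(1,\delta)$-DP into $(\log(1+r(e-1)),r\delta)$-DP \cite{balle}, so the result is $(\eps,\delta)$-DP. The overall rate $q$ can then be as large as $\Theta(\eps/(bL^5))$, and the budget is $\Theta(\eps^2/(L^8q^2))$. In this variant the losses and the guarantee on the rates refer to the initial subsample.
\end{remark}

\subsection{Limits of per-instance filtering}

We now show that, for constant $\eps$ and short outputs, the rate and the budget in \eqref{eq:qB} are optimal up to logarithmic factors.

\begin{proposition}
\label{prop:lower}
Let $\eps\le1$, $0<\delta\le\eps^2/4$ and $k\ge k_0:=\lceil128\log(1/\delta)\rceil$. Suppose that a $(q,B)$-per-instance filter is $(\eps,\delta)$-DP for every sequence of $k$ algorithms that are $1$-DP and output one bit. If $B>0$, then
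\[
q\le\frac{16\,\eps\log(2+k_0/B)}{\log(1/\delta)}
\qquad\text{and}\qquad
\min\{B,k\}\le\frac{53}{q^2}.
\]
If $q=1$, then $\delta\ge e^{-8\eps}$, even when $B=0$.
\end{proposition}

\begin{proof}
In every round, let $\A_t(R)$ output $1$ with probability $3/4$ if $R$ is empty, and with probability $1/2$ otherwise. This algorithm is $1$-DP. On a dataset of $s$ points that all have rate $q$, each point has loss at most $(1-q)^{s-1}$ per round.

Take $s=1+\lceil\log(2+k_0/B)/q\rceil$, so that $(1-q)^{s-1}\le\min\{1/2,B/k_0\}$. All rates then stay at $q$ for $k_0$ rounds, and these reports are independent with mean at most $5/8$. On the empty dataset they have mean $3/4$. By Hoeffding's inequality, comparing their average with $11/16$ errs with probability at most $\delta$ on each of the two datasets. Group privacy gives
\[
\tfrac12\le(s+1)e^{s\eps}\delta\le e^{2s\eps}\delta/\eps.
\]
Since $\eps\ge2\sqrt\delta$, it follows that $s\ge\log(1/\delta)/(4\eps)$. The first bound follows from $s\le4\log(2+k_0/B)/q$. If $q=1$, the losses vanish already for $s=2$, and the same argument gives $\delta\ge e^{-8\eps}$.

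For the second bound, take $s=1$ and $k_1=\lfloor\min\{B,k\}\rfloor$. The rate stays at $q$ for $k_1$ rounds, and the means of the reports on the two datasets differ by $q/4$. So some test errs with probability at most $x=e^{-k_1q^2/32}$ on each. Privacy requires $1-x\le ex+1/4$. Hence $x\ge1/5$ and $k_1\le52/q^2$.
\end{proof}

\section{Nonlinear queries with per-instance accounting}
\label{sec:queries}

Feldman and Zrnic answer adaptive linear queries with noise calibrated to a budget on each point's squared contributions \cite[Corollary~4.7]{fz}. For a general query $f$, the contribution of point $i$ to a sample $R$ is $\nabla_if(R)$. We show that it suffices to budget the average of its square.

\begin{corollary}
\label{cor:queries}
Fix $\eps\in(0,1]$, $\delta\in(0,1/2]$, a range $\Lambda>0$, a budget $B_{\mathrm{norm}}>0$ and a rate $q>0$. Let $K=\lceil9\Lambda^2/(q^2B_{\mathrm{norm}})\rceil$ and $\bar L=\log(kK/(\eps\delta))$, and suppose that $q\le\eps^2/(C\bar L^6)$. There is an $(\eps,\delta)$-DP algorithm that answers $k$ adaptively chosen queries $f_t\colon\X^*\to[-\Lambda,\Lambda]$ as follows. Each answer $a_t$ comes with a secret mixture $\mu_t$ of product distributions on subsets of $S$, with rates at most $q$, such that:
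\begin{enumerate}
\item For all $x>0$, $\Pr\big[|a_t-\E_{R\sim\mu_t}f_t(R)|>x\sigma\big]\le2e^{-x^2/2}$, where $\sigma=O\big(q\bar L^4\sqrt{B_{\mathrm{norm}}}/\eps^2\big)$.
\item Every point $i$ with $\sum_{s\le t}\E_{R\sim\mu_s}(\nabla_if_s(R))^2\le B_{\mathrm{norm}}$ has rate exactly $q$ in every component of $\mu_t$.
\end{enumerate}
\end{corollary}

\begin{proof}
Run Algorithm~\ref{alg:filter} for $kK$ rounds with $\Y=\{-1,1\}$. Both $b$ and $L$ are $O(\bar L)$, so \eqref{eq:qB} holds. Let $\sigma^2=2B_{\mathrm{norm}}/B$ and $\lambda=1/(\sigma\sqrt K)$. Since $B\le1/q^2$, we have $\lambda\Lambda\le1/3$.

To answer $f_t$, submit $K$ times the algorithm that outputs a sign with mean $\lambda f_t(R)$. Its output probabilities lie in $[1/3,2/3]$, so it is admissible. Let $a_t$ be the sum of the $K$ signs divided by $K\lambda$, and let $\mu_t$ be the uniform mixture of the $K$ sampling distributions used. Privacy follows from Theorem~\ref{thm:filter}, and part 1 is the Azuma--Hoeffding inequality.

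The KL divergence between two signs with means $x,x'\in[-1/3,1/3]$ is at most their $\chi^2$-divergence, which is at most $2(x-x')^2$. The total loss of point $i$ over the first $t$ queries is therefore at most
\[
2K\lambda^2\sum_{s\le t}\E_{R\sim\mu_s}(\nabla_if_s(R))^2=\frac{B}{B_{\mathrm{norm}}}\sum_{s\le t}\E_{R\sim\mu_s}(\nabla_if_s(R))^2.
\]
Part 2 now follows from Theorem~\ref{thm:filter}.
\end{proof}

For a linear query, $\nabla_if_t$ does not depend on $R$. In that case $a_t/q$ estimates a weighted sum in which every point within its budget has weight one. For constant $\eps$, the error is $\sqrt{B_{\mathrm{norm}}}$ up to logarithmic factors, as in \cite{fz}.

Vector-valued queries can be answered one coordinate at a time, which turns the squared difference into a squared $\ell_2$-norm. In particular, consider gradient descent on a batch loss $\mathcal L(\vartheta;R)$ that is not a sum over examples, such as a contrastive loss or the loss of a graph neural network. Per-example clipping is not defined for such a loss. Corollary~\ref{cor:queries} applies once the coordinates of the batch gradient are truncated to a range $\Lambda$, on which the noise depends only logarithmically. Point $i$ keeps its full sampling rate as long as
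\[
\sum_t\E_R\big\|\nabla_\vartheta\mathcal L(\vartheta_t;R\cup\{i\})-\nabla_\vartheta\mathcal L(\vartheta_t;R\setminus\{i\})\big\|^2\le B_{\mathrm{norm}},
\]
where each coordinate is averaged under the sampling distribution used to answer it. The condition involves only the iterates that were visited and the records that are in the dataset.

\end{document}
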